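# A Short Proof of Weak Convergence for an Accelerated Forward-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Janngam and Suantai proved that an inertial three-step iteration converges weakly to a common fixed point of a sequence of nonexpansive operators on a real Hilbert space. They assume that such a point exists, that the operators satisfy the NST\*-condition, that the inertial parameters are nonnegative and summable, and that the first relaxation parameter stays away from 0 and 1. We give a short proof of their theorem, including its product bound, from three inequalities and with no auxiliary lemma. The proof does not need their assumption that the last relaxation parameter stays away from 1. We also recover their application to convex minimization.

**MSC:** 47H09; 47H10; 47J25

**Keywords:** Hilbert space; nonexpansive operator; inertial algorithm; weak convergence; forward-backward algorithms

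## 1. Introduction

A blurred image $b$ is often restored by minimizing $\|Ax-b\|_2^2+\lambda\|x\|_1$, where $A$ describes the blur. This is an instance of the problem

$$\min_x\; f(x)+g(x), \tag{1.1}$$

with $f,g$ convex and $\nabla f$ Lipschitz with constant $L$. For $0<c<2/L$, the minimizers are the fixed points of the nonexpansive operator $\operatorname{prox}_{cg}(I-c\nabla f)$; see [1]. When the step size $c$ varies, one seeks a common fixed point of a sequence of operators.

Classical methods for finding fixed points include the Mann iteration [2] and the S-iteration [3]. The inertial step goes back to Polyak [4], and FISTA [5] is a well-known use of inertia for (1.1). Janngam and Suantai [6] combined an inertial step, a Mann step and an S-step, and proved weak convergence in [6, Theorem 3.1]. Their proof runs through thirteen numbered formulas and quotes four lemmas: the Hilbert space identities, a product bound of Hanjing and Suantai [7], a convergence lemma of Tan and Xu [8], and Opial's lemma [9].

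General theories of inertial iterations are also available. The weak convergence statement of Combettes and Glaudin [10, Theorem 3.1] assumes a summability condition on the iterates and that the weak cluster points are solutions. Cortild and Peypouquet [11, Theorem 2.1] allow summable errors, for an asymptotically demiclosed family of operators. To use either theorem here, one must first bound the iterates and pass from the operators to the composite step of the algorithm. These two tasks are the main part of the problem.

Our aim is a direct proof in which each of these tasks takes a single inequality.

- **The product bound is itself a monotonicity statement.** The inequality that proves the bound also shows that the gap between the bound and $\|x_n-x^*\|$ is nondecreasing. So $\|x_n-x^*\|$ converges, and no separate summability argument is needed.
- **The S-step is estimated once, from an arbitrary center.** With the center at a fixed point, the estimate gives descent. With the center at the extrapolated point, it gives asymptotic regularity. This replaces the separate estimates for the intermediate iterates in [6].

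The remaining ingredients are known, and we prove them where they occur. The product bound is due to [7]. Subtracting a convergent sequence to obtain a monotone one is the usual device behind lemmas such as that of [8]; see also [10, Example 2.5]. Examining cluster points along the extrapolated sequence is done in [10, 11]. The final uniqueness argument is the Hilbert space form of Opial's [9].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, and $B(v,R)$ is the closed ball with center $v$ and radius $R\ge0$. A *weak cluster point* of a sequence is the weak limit of a subsequence.

**Definition 2.1.** An operator $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. Its set of fixed points is denoted by $F(T)$.

**Definition 2.2** ([12])**.** A sequence $\{T_n\}$ of operators on $H$ satisfies the *NST\*-condition* if, for every bounded sequence $\{u_n\}$ with

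$$\|u_n-T_nu_n\|\to0\quad\text{and}\quad\|u_{n+1}-u_n\|\to0,$$

all weak cluster points of $\{u_n\}$ lie in $\bigcap_{n=1}^\infty F(T_n)$.

The only theorem about $H$ used in Section 3 is that every bounded sequence has a weak cluster point. It follows that a bounded sequence with only one weak cluster point converges weakly to it.

## 3. Main Result

The following is [6, Theorem 3.1], with the range $\alpha_n\in[0,b_2]\subset[0,1)$ enlarged to $[0,1]$.

**Theorem 3.1.** *Let $\{T_n\}$ be a sequence of nonexpansive operators of $H$ into itself that satisfies the NST\*-condition, and suppose that $\Gamma=\bigcap_{n=1}^\infty F(T_n)\neq\emptyset$. Let $\{x_n\}$ be generated by Algorithm 1. Then:*

*(i) for every $x^*\in\Gamma$ and $n\ge1$,*

$$\|x_{n+1}-x^*\|\le K\prod_{j=1}^n(1+2\theta_j),\qquad\text{where } K=\max\{\|x_1-x^*\|,\|x_2-x^*\|\};$$

*(ii) $\{x_n\}$ converges weakly to a point of $\Gamma$.*

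> **Algorithm 1** ([6])
>
> **Initialization.** Choose $x_0,x_1\in H$, $\gamma_n\in[a_1,b_1]\subset(0,1)$, $\alpha_n,\beta_n\in[0,1]$, and $\theta_n\ge0$ with $\sum_{n=1}^\infty\theta_n<\infty$.
>
> **Iterative Step.** For $n\ge1$, set
>
> $$\begin{cases}\omega_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)\omega_n+\gamma_nT_n\omega_n,\\ y_n=(1-\beta_n)z_n+\beta_nT_nz_n,\\ x_{n+1}=(1-\alpha_n)T_nz_n+\alpha_nT_ny_n.\end{cases}$$

*Proof.* Let $v\in H$, $R=\|z_n-v\|$ and $\rho=\|T_nv-v\|$. Being nonexpansive, $T_n$ maps every ball $B(v,s)$ into $B(v,s+\rho)$. Balls are convex, so $y_n\in B(v,R+\rho)$, and then $x_{n+1}\in B(v,R+2\rho)$. That is,

$$\|x_{n+1}-v\|\le\|z_n-v\|+2\|T_nv-v\|\qquad\text{for every } v\in H. \tag{3.1}$$

Fix $x^*\in\Gamma$, and put $d_n=\|x_n-x^*\|$ and $r_n=\|T_n\omega_n-\omega_n\|$. Taking $v=x^*$ in (3.1) and expanding the square gives

$$\begin{aligned}d_{n+1}^2\le\|z_n-x^*\|^2&=(1-\gamma_n)\|\omega_n-x^*\|^2+\gamma_n\|T_n\omega_n-x^*\|^2-\gamma_n(1-\gamma_n)r_n^2\\&\le\|\omega_n-x^*\|^2-a_1(1-b_1)r_n^2.\end{aligned} \tag{3.2}$$

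(i) Put $K_n=K\prod_{j<n}(1+2\theta_j)$. This sequence is nondecreasing, and it converges because $K_n\le K\exp(2\sum_j\theta_j)$. We have $d_1\le K_1$ and $d_2\le K_2$. If $n\ge2$ and $d_j\le K_j$ for all $j\le n$, then $d_{n+1}\le\|\omega_n-x^*\|$ by (3.2), and so

$$d_{n+1}-d_n\le\|\omega_n-x_n\|\le\theta_n(d_n+d_{n-1})\le2\theta_nK_n=K_{n+1}-K_n. \tag{3.3}$$

Hence $d_{n+1}\le K_{n+1}$. By induction, (i) holds, and (3.3) holds for all $n\ge2$.

(ii) By (3.3), $\omega_n-x_n\to0$, and the bounded sequence $\{K_n-d_n\}_{n\ge2}$ is nondecreasing. Thus $d_n$ converges, and $\|\omega_n-x^*\|$ has the same limit. Then (3.2) forces $r_n\to0$. Taking $v=\omega_n$ in (3.1) gives $\|x_{n+1}-\omega_n\|\le\gamma_nr_n+2r_n\to0$. Since also $\omega_{n+1}-x_{n+1}\to0$, we get $\omega_{n+1}-\omega_n\to0$. The NST\*-condition therefore applies to the bounded sequence $\{\omega_n\}$. Its weak cluster points, which are those of $\{x_n\}$, lie in $\Gamma$.

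Let $p,q$ be two of these points. Since $x^*\in\Gamma$ was arbitrary,

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Passing to subsequences that converge weakly to $p$ and to $q$ gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. Hence $\{x_n\}$ converges weakly to a point of $\Gamma$. ∎

**Remark 3.2.** The last two lines of Algorithm 1 enter the proof only through (3.1), which is why $\alpha_n$ and $\beta_n$ may be arbitrary in $[0,1]$. More generally, fix an integer $m\ge0$. Suppose that $x_{n+1}$ is built from $z_n$ by convex combinations and applications of $T_n$, with the latter nested at most $m$ deep. Then (3.1) holds with $m$ in place of $2$. Under the same assumptions on $T_n$, $\gamma_n$ and $\theta_n$, the same proof gives (i) and (ii).

## 4. Application on Convex Minimization Problems

Let $f:H\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient, where $L>0$. Let $g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. We use three standard facts from [1], none of which was needed in Section 3.

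- For $0<c<2/L$, the operator $\operatorname{prox}_{cg}(I-c\nabla f)$ is nonexpansive, and its fixed point set is $\operatorname{Argmin}(f+g)$.
- For $c>0$, we have $v=\operatorname{prox}_{cg}u$ if and only if $u-v\in c\,\partial g(v)$.
- A lower semicontinuous convex function is weakly lower semicontinuous.

The next result contains [6, Theorem 4.1], which concerns $H=\mathbb R^d$ and step sizes that converge to some $c\in(0,2/L)$.

**Theorem 4.1.** *Let $f,g$ be as above, with $\operatorname{Argmin}(f+g)\ne\emptyset$, and let $c_n\in(0,2/L)$ satisfy $\inf_nc_n>0$. Let $\{x_n\}$ be generated by Algorithm 1 with $T_n=\operatorname{prox}_{c_ng}(I-c_n\nabla f)$. Then conclusions (i) and (ii) of Theorem 3.1 hold with $\Gamma=\operatorname{Argmin}(f+g)$.*

*Proof.* Only the NST\*-condition remains to be checked. Let $\{u_n\}$ be bounded, put $v_n=T_nu_n$, and suppose that $u_n-v_n\to0$. Then

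$$s_n:=\frac{u_n-v_n}{c_n}-\nabla f(u_n)+\nabla f(v_n)\in\partial g(v_n)+\nabla f(v_n)\subset\partial(f+g)(v_n),$$

and $\|s_n\|\le(c_n^{-1}+L)\|u_n-v_n\|\to0$. For a minimizer $x^*$, it follows that

$$(f+g)(v_n)\le(f+g)(x^*)+\langle s_n,v_n-x^*\rangle\to\min(f+g).$$

By weak lower semicontinuity, every weak cluster point of $\{v_n\}$, and hence of $\{u_n\}$, minimizes $f+g$. Theorem 3.1 now applies. ∎
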